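# Probabilistic Integration: A Price for Non-Negativity?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many integrands in statistics are known to be non-negative, yet the Gaussian prior of Bayesian cubature ignores this. The direct Bayesian remedy is to condition the prior on the missing information. We show that doing so costs one Monte Carlo rate. For a Sobolev prior of order $\alpha$ in $d$ dimensions, the worst-case error of the posterior mean rises from order $n^{-\alpha/d}$ to at least $n^{-\alpha/d+1/2}$, however the $n$ states are chosen. This order is exact for standard Markov chain states when $\alpha>d/2+2$, a threshold that cannot be lowered in general. The posterior gives no warning. For Matérn priors above the threshold, and any integrand that vanishes on a set of positive measure, all but an exponentially small part of its mass lies above the true integral. Marginalising the prior amplitude restores the rate but not the coverage. A similar loss is established for quasi Monte Carlo.

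## 1 Introduction

This paper concerns the use of qualitative prior information in probabilistic integration. We find that one true and apparently harmless statement about the integrand, namely that it is non-negative, can make the Bayesian answer worse by a factor of $\sqrt n$.

### 1.1 Background

Bayesian cubature (BC) models an integrand as a Gaussian process (GP), conditions on $n$ evaluations and reports the resulting distribution for the integral. Briol et al. (2019) proved that this distribution contracts at rate $n^{-\alpha/d+\epsilon}$ in a Sobolev space when the states come from Markov chain Monte Carlo (MCMC). They obtained the rate $n^{-\alpha+\epsilon}$ under mixed smoothness when the states come from quasi Monte Carlo (QMC). For independent states, Krieg and Sonnleitner (2024) removed the $\epsilon$ from the first rate. A recent survey is Mahsereci and Karvonen (2026).

In their third case study, Briol et al. integrate a likelihood and observe that the posterior gives weight to negative values. They count this as a weakness, and their conclusion returns to the difficulty of encoding bounds. Suppose that the difficulty were overcome, so that the prior could be conditioned exactly on non-negativity. Would the contraction theory survive? We have not found this question in the literature, although three lines of work are close to it.

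The first places a GP on the logarithm or square root of the integrand (Osborne et al., 2012; Gunter et al., 2014; Chai and Garnett, 2019). Kanagawa and Hennig (2019) give error bounds for such methods. Smoothness is then required of the transformed integrand, so the transformation changes the assumptions as well as adding a constraint.

The second conditions a GP on inequalities, for emulation and regression (Maatouk and Bay, 2017; Jensen, 2026). The posterior mode is a constrained spline (Bay et al., 2016). Closest to our work is that of Zhou et al. (2020). They proved that the marginals of certain truncated normal vectors, with banded non-negative correlations, move mass away from zero. They used this to explain a bias seen in noisy regression on flat functions, while noting that their theorem does not apply directly to the posterior.

The third is the study of random interfaces above a wall, where the underlying mechanism is called *entropic repulsion* (Bolthausen et al., 1995; Velenik, 2006). A random surface that may not cross a wall moves away from it, to leave room for its own fluctuations.

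### 1.2 Contributions

Our first contribution is to determine the worst-case error of non-negative BC. The lower bound holds for every Sobolev prior and every set of states. The matching upper bound holds for priors with twice differentiable sample paths, contains no logarithm, and is uniform as the data approach zero. This uniformity is the main difficulty, because the event being conditioned on can have arbitrarily small probability. It is obtained from a probabilistic form of complementary slackness (Lemma 3), which needs neither a Markov property nor positive correlations.

Our second contribution concerns uncertainty quantification. We identify exactly which fixed integrands suffer the full loss, and show that equal-tailed credible intervals eventually miss the integral of every one of them. This remains so when the amplitude is marginalised, as Briol et al. recommend.

### 1.3 Outline

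Sec. 2 recalls BC and describes the states that we allow. Sec. 3 presents the main results, and Sec. 4 examines the role of the prior. Sec. 5 works through an explicit example, and Sec. 6 discusses what remains open. The proofs are collected in Supplement A.

## 2 Background

Sec. 2.1 describes the unconstrained posterior in Hilbert space terms. Sec. 2.2 gives a condition on the states and shows that MCMC satisfies it.

**Set-Up:** Let $\mathcal X=[0,1]^d$, and let $\pi$ be a distribution whose Lebesgue density is bounded above and away from zero. The target is $\Pi[f]=\int f\,\mathrm d\pi$. The prior is $g\sim\mathcal N(0,k)$, and $\mathcal H$ is the reproducing kernel Hilbert space of $k$. Except in Sec. 3.2.2, $\mathcal H$ is norm-equivalent to the Sobolev space $\mathcal H_\alpha$ of real order $\alpha>d/2$. Put
$$\nu=\alpha-d/2,\qquad\text{so that}\qquad n^{-\nu/d}=n^{-\alpha/d+1/2}.$$
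The main example is the isotropic Matérn kernel of smoothness $\nu$. Comparison with this example shows that the prior is a Gaussian measure on $C^j(\mathcal X)$ for each integer $0\le j<\nu$.

**Notation:** The inner product and norm of $\mathcal H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and $\log_+=\max\{0,\log\}$. Positive constants $c,C$ may change from line to line. They can depend on $k$, $\pi$ and the number $A$ introduced below, but not on $n$ or the states. Any dependence on the integrand is stated.

### 2.1 Bayesian Cubature

Fix distinct states $X=\{x_i\}_{i=1}^n$ and an integrand $f\in\mathcal H$. Let
$$\mathcal H^0=\{v\in\mathcal H: v(x_1)=\dots=v(x_n)=0\}.$$
The posterior $\mathbb P_n$ is the law of $g=m_n+W$. Here $m_n$ is the orthogonal projection of $f$ onto $(\mathcal H^0)^\perp$, and $W$ is the centred GP with Cameron–Martin space $\mathcal H^0$. The posterior variance of the integral is
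$$V_n=\sup\{\Pi[v]^2:v\in\mathcal H^0,\ \|v\|\le1\}.$$
In particular, $|\Pi[m_n]-\Pi[f]|\le V_n^{1/2}\|f-m_n\|$.

### 2.2 Selection of States

Write $q_i=\min_{j<i}|x_i-x_j|$. We call the states *$A$-regular* if
$$\int_{\mathcal X}\operatorname{dist}(x,X)^{4\alpha}\,\mathrm dx\le An^{-4\alpha/d},\qquad \sum_{i=2}^n\log_+\frac{n^{-1/d}}{q_i}\le An. \tag{1}$$
These conditions limit gaps and clusters only on average. Grids satisfy them, and so do the states of common samplers.

**Proposition 1.** *Run a stationary, reversible, uniformly ergodic Markov chain targeting $\pi$ for $T$ steps, and discard duplicate states. Suppose that its transition kernel satisfies $P(x,E\setminus\{x\})\le L\operatorname{vol}(E)$ for some $L$ and all $x,E$. For each $\epsilon>0$ there is an $A$, independent of $T$, such that with probability at least $1-\epsilon$ the $n$ remaining states are $A$-regular and $n\ge T/A$.*

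The condition on $P$ holds for independent sampling, and for Metropolis–Hastings with a bounded proposal density.

**Fact 1** (Krieg and Sonnleitner, 2024, Thm. 1, and Sec. 4 for non-integer $\alpha$). *Every $v\in\mathcal H^0$ satisfies $\|v\|_{L^{4/3}}\le C\|\operatorname{dist}(\cdot,X)\|_{L^{4\alpha}}^\alpha\|v\|$.*

For $A$-regular states, Hölder's inequality then gives
$$\int_E|v|\,\mathrm d\pi\le C\pi(E)^{1/4}n^{-\alpha/d}\|v\|\quad(v\in\mathcal H^0),\qquad V_n\le Cn^{-2\alpha/d}. \tag{2}$$
Thus unconstrained BC attains the rate $n^{-\alpha/d}$.

## 3 Methods

Sec. 3.1 defines the constrained method, and Sec. 3.2 states its properties.

### 3.1 Non-Negative Bayesian Cubature

Condition the prior on the event that $g\ge0$ throughout $\mathcal X$. Call $f\in\mathcal H$ *admissible* if $f\ge0$ on $\mathcal X$ and $f(x_i)>0$ for all $i$. For such $f$ we have $\mathbb P_n\{g\ge0\}>0$ (Lemma 1), and the posterior is
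$$\mathbb P_n^+=\mathbb P_n(\,\cdot\mid g\ge0).$$
Write $\mathbb E_n^+$ for its expectation, and
$$\operatorname{err}_n(f)=\mathbb E_n^+[\Pi[g]]-\Pi[f]$$
for the error of the posterior mean. The constrained prior almost never produces an exact zero. Integrands with zeros are therefore treated through admissible perturbations, such as $f+\tau$, and our results allow these to be arbitrarily small.

Conditioning on a convex set cannot increase the spread of a Gaussian measure. The following is the infinite-dimensional form of an inequality of Hargé (2004).

**Fact 2.** *Let $F\ge0$ be continuous and convex on a separable Banach space of continuous functions that carries the prior. Then $\mathbb E_n^+F(g-\mathbb E_n^+g)\le\mathbb EF(W)$.*

Hence the variance of $\Pi[g]$ is at most $V_n$, and
$$\mathbb P_n^+\{|\Pi[g]-\mathbb E_n^+\Pi[g]|>t\}\le2\exp(-t^2/2V_n). \tag{3}$$
It remains to find where the posterior is centred.

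### 3.2 Theoretical Properties

#### 3.2.1 Bayesian Markov Chain Monte Carlo

We state the results for fixed states. Proposition 1 transfers them to MCMC.

**Theorem 1** (Worst case in $\mathcal H_\alpha$).

*(a) There is a $c>0$ such that, for every $n$ and every set of $n$ states, the constant integrand $f\equiv cn^{-\alpha/d+1/2}$ satisfies $\|f\|\le1$ and*
$$\operatorname{err}_n(f)\ge cn^{-\alpha/d+1/2}.$$

*(b) If $\nu>2$ and the states are $A$-regular, then every admissible $f$ satisfies*
$$|\operatorname{err}_n(f)|\le Cn^{-\alpha/d}\big(\|f\|+\sqrt n\big).$$

*(c) For any $\nu>0$, $A$-regular states and $f\in\mathcal H$ with $f\ge\tau>0$, the bound in (b) holds with $\sqrt n$ replaced by $\{n+n\log_+(n^{-\nu/d}/\tau)\}^{1/2}$.*

For $\nu>2$, the worst-case error over admissible integrands in the unit ball therefore has exact order $n^{-\alpha/d+1/2}$. The integrand in (a) does not depend on the states, so adaptive design cannot help. When $\alpha<d$ the method is slower than plain Monte Carlo. This happens, for example, with the Matérn-$5/2$ kernel in six or more dimensions.

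To treat a fixed integrand, we need distant parts of $\mathcal X$ to interact only weakly. Call $k$ *essentially local* if, for every $\chi\in C^\infty(\mathcal X)$, the operator $M_\chi v=\chi v$ on $\mathcal H$ differs from its adjoint by a compact operator. All isotropic Matérn kernels have this property, as do the kernels of the standard Sobolev norms of integer order (Lemma 5).

**Theorem 2** (Fixed integrand in $\mathcal H_\alpha$). *Let $\nu>2$ and let $k$ be essentially local. Fix $f\in\mathcal H$ with $f\ge0$, and a sequence $r_n=o(n^{-\alpha/d})$. Compute the posterior from $A$-regular states and any admissible $f_n$ with $\|f_n-f\|\le r_n$. Uniformly in these choices:*

*(a) If $\pi\{f=0\}=0$, then $\mathbb E_n^+[\Pi[g]]-\Pi[f]=o(n^{-\alpha/d+1/2})$.*

*(b) If $\pi\{f=0\}>0$, then there are $c,C>0$, depending on $f$, such that for all large $n$*
$$\mathbb P_n^+\big\{cn^{-\alpha/d+1/2}\le\Pi[g]-\Pi[f]\le Cn^{-\alpha/d+1/2}\big\}\ge1-e^{-cn}.$$

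In case (b) the truth lies at least $c\sqrt n$ posterior standard deviations below the posterior mean. Under the sampling of Proposition 1, every equal-tailed credible interval of fixed level therefore has frequentist coverage tending to zero. Extra smoothness of $f$ does not help, since the theorem applies to an infinitely differentiable bump.

The rate in (a) cannot be improved, even if the integrand vanishes only on the boundary and the data are exact.

**Proposition 2.** *Let $k$ be as in Thm. 2, and let $\epsilon_n\to0$. There are a function $f\in C^\infty(\mathcal X)$, positive on $(0,1)^d$, and integers $n_1<n_2<\cdots$ with the following property. For any $n=n_j$ states in $(0,1)^d$ that are $A$-regular,*
$$\mathbb P_n^+\{\Pi[g]-\Pi[f]\ge\epsilon_nn^{-\alpha/d+1/2}\}\ge1-1/j.$$

#### 3.2.2 Bayesian Quasi Monte Carlo

Now let $\pi$ be uniform, and let $\mathcal S_\alpha$ be the Sobolev space of dominating mixed smoothness of integer order $\alpha\ge2$. Thm. 2 of Briol et al. gives $V_n^{1/2}=O(n^{-\alpha+\epsilon})$, for every $\epsilon>0$, on higher-order digital nets of order $\alpha$.

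**Theorem 3** (Worst case in $\mathcal S_\alpha$). *Let $\mathcal H$ be norm-equivalent to $\mathcal S_\alpha$. Fix $\epsilon>0$ and put $\tau_n=n^{-\alpha+1/2-\epsilon}$. For all large $n$ and every set of $n$ states, the integrand $f\equiv\tau_n$ satisfies*
$$\operatorname{err}_n(f)\ge n^{-\alpha+1/2-\epsilon}.$$
*On the nets above, $|\operatorname{err}_n(f)|=O(n^{-\alpha+1/2+\epsilon})$ uniformly over $f\ge\tau_n$ with $\|f\|\le1$.*

#### 3.2.3 Summary

The loss has a simple interpretation. Between states, a posterior draw fluctuates by about $n^{-\nu/d}$. Without the constraint, about $n$ such fluctuations cancel in the integral, which gains a factor $n^{-1/2}$. Where the data are close to zero, the constraint forces the fluctuations upward and the cancellation is lost.

## 4 Implementation

We next ask whether the choice of prior, or a weaker use of the constraint, avoids the problem.

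### 4.1 Prior Specification

#### 4.1.1 Marginalisation

The repulsion is driven by the amplitude of the prior, so one might hope to remove it by learning the amplitude. Prop. 2 of Briol et al. takes the covariance to be $\lambda k$, with $p(\lambda)\propto1/\lambda$, and obtains a Student-t posterior. For a fixed non-zero $f\in\mathcal H$ the fitted amplitude has order $1/n$ (Karvonen et al., 2020). Let $\bar{\mathbb P}_n^+$ be the posterior when this hierarchical prior is conditioned on $g\ge0$.

**Theorem 4** (Marginalised amplitude). *In the setting of Thm. 2(b), suppose that $f\not\equiv0$. There are $c,C>0$, depending on $f$, such that for all large $n$*
$$\bar{\mathbb P}_n^+\big\{cn^{-\alpha/d}\le\Pi[g]-\Pi[f]\le Cn^{-\alpha/d}\big\}\ge1-e^{-cn}.$$

The rate $n^{-\alpha/d}$ returns, but the truth remains in an exponentially small tail. The constraint also still costs accuracy. By Eqn. 2, the unconstrained posterior mean has error $o(n^{-\alpha/d})$ for each fixed $f$, because $\|f-m_n\|\to0$.

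#### 4.1.2 Smoothness

The threshold in Thm. 1(b) cannot be lowered for the class of kernels considered. Below it, the estimate can diverge as the integrand tends to zero.

**Proposition 3.** *Let $\alpha\in\mathbb N$ and $0<\nu<2$, and take a single state at the centre of $\mathcal X$. There is an $\mathcal H$, norm-equivalent to $\mathcal H_\alpha$, for which the integrands $f\equiv\tau$ satisfy $\operatorname{err}_1(f)\to\infty$ as $\tau\downarrow0$.*

### 4.2 Weaker Uses of the Constraint

Two simple alternatives keep the unconstrained rate. The first is to integrate the non-negative interpolant $\hat f$ of least norm. It satisfies $\hat f-f\in\mathcal H^0$ and $\|\hat f-f\|\le\|f\|$, so its error is at most $V_n^{1/2}\|f\|$.

The second is to condition only on $\Pi[g]\ge0$. The mean of the resulting truncated normal is within $V_n^{1/2}$ of $\max\{0,\Pi[m_n]\}$, so its error is at most $V_n^{1/2}(1+\|f\|)$. This is enough to remove the negative values that prompted our question.

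## 5 Results

The size of the effect can be seen in a case where the posterior is explicit. Take $d=1$, uniform $\pi$ and $k(x,x')=1+\min(x,x')$, so that $\alpha=1$. Use the states $0,1/n,\dots,1$ and the integrand $f\equiv\tau$. The unconstrained posterior consists of $n$ independent Brownian bridges, and $\Pi[g]\sim\mathcal N(\tau,1/(12n^2))$.

Under the constraint, each bridge converges to a Brownian excursion as $\tau\downarrow0$ (Durrett et al., 1977). Thus $\Pi[g]$ converges in law to $n^{-3/2}$ times a sum of $n$ independent standard excursion areas. The known moments of this area (Janson, 2007) give the following limits, in which the true integral is zero.

| Posterior | Mean | Standard deviation |
|---|---|---|
| Unconstrained | $0$ | $0.289\,n^{-1}$ |
| Non-negative | $0.627\,n^{-1/2}$ | $0.155\,n^{-1}$ |

At $n=100$, the non-negative posterior is centred about forty standard deviations from the truth.

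## 6 Conclusion

Conditioning a GP on non-negativity narrows the posterior for an integral, but can displace it by $\sqrt n$ times its original width. We close with three comments.

**Philosophy:** There is no conflict with Bayesian coherence. The posterior is calibrated on average over draws from the constrained prior, but those draws are strictly positive. A user who knows that $f\ge0$ usually also allows $f$ to vanish on a region, and the constrained prior does not express that belief.

**Methodology:** The results concern exact inference. Better algorithms for sampling from truncated GPs will reproduce the bias more faithfully. Priors that can shrink locally, in the spirit of Zhou et al. (2020), appear more promising.

**Theory:** For $\nu\le2$ our upper bound depends logarithmically on $\min f$. Proposition 3 shows that some dependence is necessary in general when $\nu<2$, but it settles neither $\nu=2$ nor the Matérn kernels themselves. Thm. 3 is sharp only up to $n^\epsilon$, and its upper bound assumes $f\ge\tau_n$. We have not determined the rates for integrands with zeros of finite order.

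---

# Supplement

## A Proof of Theoretical Results

We use three standard results.

- **(G)** Gaussian measures are log-concave. If the covariance of a centred GP $U$ is dominated by that of $U'$, then $\mathbb EF(U)\le\mathbb EF(U')$ for convex $F$, and $\mathbb P\{U\in S\}\ge\mathbb P\{U'\in S\}$ for closed symmetric convex $S$ (Bogachev, 1998).
- **(L1)** The standard deviation of a non-negative log-concave random variable is at most its mean (Karlin et al., 1961).
- **(L2)** A log-concave density on $\mathbb R^r$ with mean zero and identity covariance is at least $2^{-8r}$ on the centred ball of radius $1/9$ (Lovász and Vempala, 2007, Thm. 5.14).

By (G), $\mathbb P_n^+$ and all its linear images are log-concave.

*Proof of Prop. 1.* The chain has an absolute spectral gap $\gamma>0$ on $L^2(\pi)$ (Roberts and Rosenthal, 1997). If $u$ vanishes on a set $B$, then
$$|\Pi[u\,Pu]|\le(1-\gamma)\Pi[u^2]+\gamma\Pi[u]^2\le(1-\gamma\pi(B))\Pi[u^2].$$
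Hence the chain avoids $B$ with probability at most $(1-\gamma\pi(B))^T$. Taking $B$ to be a ball gives $\mathbb P\{\operatorname{dist}(x,X)>r\}\le e^{-cTr^d}$. The integral in Eqn. 1 therefore has expectation at most $CT^{-4\alpha/d}$. By comparing volumes, it is at least $cn^{-4\alpha/d}$ for any $n$ points. Since $n\le T$, Markov's inequality yields both the first condition and $n\ge T/A$.

Given the past, the probability that the next state is new and within distance $r$ of an earlier one is at most $CTr^d$. Integrating this bound gives $\mathbb E\sum_i\log_+(T^{-1/d}/q_i)\le CT$. Replacing $T^{-1/d}$ by $n^{-1/d}$ adds at most $(n/d)\log(T/n)\le T$ to the sum. Markov's inequality and $n\ge T/A$ give the second condition, after $A$ is enlarged. ∎

*Proof of Fact 2.* Hargé's Thm. 1.1 gives the inequality on $\mathbb R^r$ for any law with a log-concave density relative to a Gaussian. This applies to finitely many continuous linear functionals of $g$. Indeed, their relative density is proportional to the conditional probability of $\{g\ge0\}$ given their values, which is log-concave by (G). A general $F$ is an increasing limit of maxima of finitely many continuous affine functions, so monotone convergence finishes the proof. ∎

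From now on, write
$$b=\mathbb E_n^+g,\qquad\beta=b-m_n,\qquad Y=g-b.$$
For $v\in\mathcal H^0$, let $W_v\sim\mathcal N(0,\|v\|^2)$ be the Paley–Wiener functional of $W$. The first lemma represents the shift $\beta$ by a non-negative measure, the average force exerted by the constraint. This measure plays the role of the boundary term in the integration by parts formulae of Zambotti (2002).

**Lemma 1** (Reaction measure). *Let $f$ be admissible. Then $\mathbb P_n\{g\ge0\}>0$ and $\beta\in\mathcal H^0$. There is a finite measure $\varrho\ge0$ on $\mathcal X$ such that*
$$\int v\,\mathrm d\varrho=\langle v,\beta\rangle\qquad(v\in\mathcal H^0), \tag{4}$$
$$\int\psi\,\mathrm d\varrho\le\log\frac{\mathbb P_n\{g\ge0\}}{\mathbb P_n\{g\ge\psi\}}\le-\log\mathbb P_n^+\{g\ge\psi\}\qquad(\psi\in C(\mathcal X)). \tag{5}$$

*Proof.* The data have a smooth, strictly positive interpolant, obtained by adding non-negative bumps to the constant $\min_if(x_i)$. It belongs to $m_n+\mathcal H^0$, and hence to the support of $\mathbb P_n$. Therefore $G(\psi)=\log\mathbb P_n\{g\ge\psi\}$ is bounded near $0$ in $C(\mathcal X)$.

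By (G), the function $G$ is concave. It thus has a continuous supergradient at $0$, that is, a signed measure $-\varrho$ with $G(\psi)-G(0)\le-\int\psi\,\mathrm d\varrho$. Since $G$ is decreasing, $\varrho\ge0$. This proves Eqn. 5.

The functional $v\mapsto\mathbb E_n^+W_v$ is bounded on $\mathcal H^0$. Testing it on the reproducing kernel of $\mathcal H^0$ shows that its representer is $\beta$. The Cameron–Martin formula gives
$$G(tv)-G(0)=\log\mathbb E_n^+\exp(-tW_v-t^2\|v\|^2/2).$$
The derivative at $t=0$ is $-\langle v,\beta\rangle$. It must agree with the supergradient, which proves Eqn. 4. ∎

The next lemma shows that the posterior mean can be small only where the reaction is large.

**Lemma 2** (Repulsion). *Every non-zero $\varphi\in\mathcal H^0$ with $\varphi\ge0$ satisfies*
$$b\ge\frac{\varphi}{\|\varphi\|+\langle\varphi,\beta\rangle}\quad\text{on }\mathcal X. \tag{6}$$
*Consequently, for every cube $B\subset\mathcal X$ there is a $c_B>0$ such that, for any states,*
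$$b\ge\frac{c_B\,n^{-\nu/d}}{1+\|\beta\|/\sqrt n} \tag{7}$$
*on a subset of $B$ of volume at least $2^{-d-2}\operatorname{vol}(B)$.*

*Proof.* We may take $\|\varphi\|=1$. Write $W=t\varphi+W'$, where $t=W_\varphi$ is independent of $W'$ under $\mathbb P_n$. Under $\mathbb P_n^+$ and given $W'$, the variable $t$ is standard normal, restricted to the set on which $g\ge0$. Since $\varphi\ge0$ is non-zero, this set is a half-line $[t_0,\infty)$, and $g\ge(t-t_0)\varphi$.

Let $u>0$ be the conditional mean of $t$, and put $w=u-t_0$. The conditional variance equals $1-uw$, and by (L1) it is at most $w^2$. Thus $w(w+u)\ge1$, which implies $w\ge1/(1+u)$. Since $\mathbb E_n^+u=\langle\varphi,\beta\rangle$, Jensen's inequality gives Eqn. 6.

Divide $B$ into $\lceil(2n)^{1/d}\rceil^d$ equal subcubes. At least half of them, say $J\ge n$, have no state in their interior. In each of these place a rescaled copy $\varphi_j\ge0$ of a fixed smooth bump, equal to one on the concentric cube of half the side. Scaling gives
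$$\|\varphi_j\|\le\kappa,\qquad\Big\|\sum_j\varphi_j\Big\|\le\kappa\sqrt J,\qquad\text{where }\kappa=C_Bn^{\nu/d}.$$
The numbers $\langle\varphi_j,\beta\rangle$ are non-negative by Eqn. 4, and their sum is at most $\kappa\sqrt J\|\beta\|$. At least half of them are therefore at most $2\kappa\|\beta\|/\sqrt n$. Apply Eqn. 6 to these. ∎

Here and below we use the bound $\|\sum_ju_j\|^2\le C\sum_j\|u_j\|_{H^\alpha(\mathbb R^d)}^2$ for functions whose supports have bounded overlap. For non-integer $\alpha$ it follows from the Slobodeckij form of the norm, because boundedly many terms are non-zero at each pair of points.

We turn to upper bounds on $\|\beta\|$. In a deterministic obstacle problem, the reaction is supported where the solution touches the obstacle. The next lemma is an approximate version of this statement for the posterior mean. For a closed cube $Q$, let $aQ$ denote the concentric cube with $a$ times the side.

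**Lemma 3** (Complementary slackness). *Let $Q\subset\mathcal X$ be a cube of side $\ell$, and put $Q^*=2Q\cap\mathcal X$. Let $\theta:\mathcal X\to[0,1]$ be continuous and vanish outside $Q^*$. Take either $\omega\equiv\ell^\nu$ or, if $\nu>2$, $\omega(x)=\ell^{\nu-2}|x-z|^2$ with $z\in Q^*$. Then*
$$\int\theta b\,\mathrm d\varrho\le C+C\int\theta\omega\,\mathrm d\varrho,$$
*where $C$ depends only on $k$.*

*Proof.* Let $S$ be the coordinate-wise affine map of $\mathcal X$ onto the box $Q^*$, whose sides lie between $\ell$ and $2\ell$. Let $P$ be the $L^2$ projection onto polynomials of degree less than $\alpha$, and define
$$Rv=\ell^{-\nu}(I-P)(v\circ S).$$
The Bramble–Hilbert lemma and scaling give $\|Rv\|\le C\|v\|$; see Dupont and Scott (1980) for non-integer $\alpha$. Hence the covariance of $RW$ is dominated by a fixed multiple of $k$. Put $j=0$ for the first choice of $\omega$ and $j=2$ for the second. Fact 2 and (G) give
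$$\mathbb E_n^+\|RY\|_{C^j}^2\le\mathbb E\|RW\|_{C^j}^2\le C.$$

Define a polynomial $p$ by $p\circ S=P(Y\circ S)$. In the second case, add to $p\circ S$ the first-order Taylor polynomial of $\ell^\nu RY$ at $S^{-1}z$. In both cases $p$ is a continuous linear function of $Y$, and
$$|Y-p|\le D\omega\ \text{ on }Q^*,\qquad D=C\|RY\|_{C^j},\qquad\mathbb E_n^+D^2\le C.$$

The random polynomial $p$ is centred and log-concave, in a space of bounded dimension. We can therefore write $p=\sum_{i\le r}\xi_ip_i$, where the $p_i$ are deterministic and $\xi$ is centred and log-concave with identity covariance. Since $g(x)\ge0$, (L1) gives, for $x\in Q^*$,
$$\Big(\sum_ip_i(x)^2\Big)^{1/2}=\operatorname{sd}p(x)\le\operatorname{sd}g(x)+C\omega(x)\le b(x)+C\omega(x).$$

By (L2), $\mathbb P_n^+\{|\xi|\le1/2\}\ge c_0>0$. By Markov's inequality, $\mathbb P_n^+\{D>C\}\le c_0/2$ for large $C$. With probability at least $c_0/2$, therefore,
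$$g\ge b-|p|-D\omega\ge b/2-C\omega\quad\text{throughout }Q^*.$$
Because $g\ge0$, this implies $g\ge\theta(b/2-C\omega)$ throughout $\mathcal X$. Eqn. 5 now gives $\int\theta(b/2-C\omega)\,\mathrm d\varrho\le\log(2/c_0)$. ∎

**Lemma 4** (Size of the shift). *For any states and admissible $f$, the bound $\|\beta\|\le\|f-m_n\|+C\sqrt N$ holds in each of the following cases:*

*(i) $\nu>2$ and $N=n+\sum_{i\ge2}\log_+(n^{-1/d}/q_i)$;*

*(ii) $f\ge\tau>0$ and $N=n+n\log_+(n^{-\nu/d}/\tau)$.*

*In case (i) we also have*
$$\int b\,\mathrm d\varrho\le C\big(N+\sqrt N\|\beta\|\big). \tag{8}$$

*Proof.* (i) We use a Whitney-type decomposition. Starting from $\mathcal X$, split a dyadic cube $Q$ into its $2^d$ children whenever $3Q$ contains at least two states.

There are at most $Cn$ dyadic cubes of side at least $n^{-1/d}$. If a smaller cube of side $\ell$ is split, then $3Q$ contains a state $x_i$ with $q_i\le3\sqrt d\,\ell$. Each state lies in at most $4^d$ such enlarged cubes of each size. Summing over sizes shows that the final partition has at most $CN$ cubes.

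Suppose that two final cubes $Q,Q'$ satisfy $2Q\cap2Q'\ne\emptyset$, and that their sides satisfy $\ell'\le\ell/12$. Then $3Q$ contains the triple of the parent of $Q'$, so $Q$ would have been split. Neighbouring cubes thus have comparable sides, and the cubes $2Q$ have bounded overlap.

For each final cube, let $\theta_Q$ be a rescaled copy of a fixed smooth cut-off, equal to one on $Q$ and supported in $2Q$. If $Q^*$ contains a state $z$, it contains only one, and we take $\omega_Q=\ell^{\nu-2}|x-z|^2$. Otherwise we take $\omega_Q=\ell^\nu$. Each $\theta_Q\omega_Q$ vanishes at all states, and its $H^\alpha(\mathbb R^d)$ norm is at most $C$ by scaling. Hence
$$\Phi=\sum_Q\theta_Q\omega_Q\in\mathcal H^0,\qquad\|\Phi\|\le C\sqrt N.$$
Sum Lemma 3 over $Q$, using $b\ge0$ and $\sum_Q\theta_Q\ge1$. By Eqn. 4 this gives $\int b\,\mathrm d\varrho\le CN+C\langle\Phi,\beta\rangle$, which proves Eqn. 8.

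Since $b-f=\beta-(f-m_n)\in\mathcal H^0$ and $f\ge0$,
$$\|\beta\|^2-\langle f-m_n,\beta\rangle=\int(b-f)\,\mathrm d\varrho\le C\big(N+\sqrt N\|\beta\|\big). \tag{9}$$
Solving this quadratic inequality gives the bound on $\|\beta\|$.

(ii) Put $\ell_0=(\tau/C_1)^{1/\nu}$, with $C_1$ to be chosen. Now split $Q$ whenever $3Q$ contains a state and $\ell>\ell_0$. At most $\min\{\ell^{-d},4^dn\}$ cubes of side $\ell$ are split, so there are again at most $CN$ final cubes. The overlap argument is unchanged.

Take $\omega_Q=\ell^\nu$ for all cubes. Write $\Phi=\Phi_0+\Phi_1$, where $\Phi_1$ collects the cubes with $\ell\le\ell_0$. Then $\Phi_0\in\mathcal H^0$ and $\|\Phi_0\|\le C\sqrt N$, while bounded overlap gives $\Phi_1\le C\tau/C_1$. For large $C_1$, the contribution of $\Phi_1$ to the sum of the bounds in Lemma 3 is at most $\int\tau\,\mathrm d\varrho\le\int f\,\mathrm d\varrho$. Thus Eqn. 9 holds again. ∎

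*Proof of Thm. 1.* For (a), take $f\equiv\epsilon n^{-\nu/d}$, with $\epsilon<1/e$ small enough that $\|f\|\le1$. Lemma 4(ii) gives $\|\beta\|\le C\{n\log(1/\epsilon)\}^{1/2}$. Eqn. 7 with $B=\mathcal X$, together with $b\ge0$, then gives
$$\Pi[b]\ge\frac{c\,n^{-\nu/d}}{\sqrt{\log(1/\epsilon)}}.$$
The constant $c$ does not depend on $\epsilon$. For a small fixed $\epsilon$, the right side is at least $2\Pi[f]$.

For (b) and (c), Eqn. 2 gives $|\Pi[b-f]|\le Cn^{-\alpha/d}(\|\beta\|+\|f\|)$. Apply Lemma 4, noting that $N\le(1+A)n$ in case (i). ∎

Two further lemmas prepare for the proof of Thm. 2.

**Lemma 5** (Locality). *The isotropic Matérn kernels, and the kernels of the standard Sobolev norms of integer order, are essentially local.*

*Proof.* For a standard norm, expand $\langle\chi u,v\rangle-\langle u,\chi v\rangle$ by the Leibniz rule. In each surviving term, $u$ or $v$ has fewer than $\alpha$ derivatives. Rellich's theorem gives compactness.

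For a Matérn kernel, equip $H^\alpha(\mathbb R^d)$ with the norm $\|\Lambda u\|_{L^2}$, where $\Lambda$ is a multiple of $(a^2-\Delta)^{\alpha/2}$ and $a>0$. Extend $\chi$ to $C_c^\infty(\mathbb R^d)$. In Fourier variables, the kernel of $\Lambda M_\chi\Lambda^{-1}-M_\chi$ is bounded by $(1+|\zeta|)^{-1}$ times a rapidly decreasing function of $\xi-\zeta$. This operator on $L^2$ is therefore a norm limit of Hilbert–Schmidt operators. It follows that $M_\chi-M_\chi^*$ is compact on $H^\alpha(\mathbb R^d)$.

The space $\mathcal H$ is isometric to the orthogonal complement of the functions vanishing on $\mathcal X$. Under this isometry, multiplication by $\chi$ becomes the compression of $M_\chi$ to that complement. Compression preserves adjoints and compactness. ∎

The next lemma includes a scale factor $s$, which is needed for Thm. 4.

**Lemma 6** (Bias on the zero set). *Assume the hypotheses of Thm. 2, and fix $K\ge1$. Put $Z=\{f=0\}$, and let $b$ be the posterior mean for the integrand $sf_n$. Uniformly over $1\le s\le K\sqrt n$,*
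$$\Pi[b]-s\Pi[f]=\int_Zb\,\mathrm d\pi+o(n^{-\nu/d}).$$
*If $\pi(Z)>0$, this quantity lies between $cn^{-\nu/d}$ and $Cn^{-\nu/d}$ for large $n$, with constants depending on $f$.*

*Proof.* Let $m_n$ be the interpolant of $f_n$, so that now $\beta=b-sm_n$. By Eqn. 1, the fill distance $h_X=\sup_x\operatorname{dist}(x,X)$ tends to zero uniformly over $A$-regular states. The unit ball of $\mathcal H$ is equicontinuous. Hence any bounded sequence drawn from the spaces $\mathcal H^0$ tends to zero uniformly, and so weakly in $\mathcal H$. It follows that
$$\eta_n:=\|f_n-m_n\|\to0,$$
and that the norm of any fixed compact operator restricted to $\mathcal H^0$ tends to zero.

Put $e=b-sf_n\in\mathcal H^0$. Lemma 4(i) gives
$$\|\beta\|+\|e\|\le C\sqrt n,\qquad\|e-\beta\|=s\eta_n=o(\sqrt n). \tag{10}$$

Fix $\delta>0$. Choose a smooth $\chi:\mathcal X\to[0,1]$ that equals one on $\{f\ge2\delta\}$ and zero on $\{f\le\delta\}$. For large $n$ we have $sf_n\ge\delta/2$ wherever $\chi\ne0$. On the event $\|Y\|_\infty\le\delta/2$, it follows that $g\ge e$ at those points, and hence that $g\ge\chi^2e$ everywhere. Since $W$ vanishes at the states, Fact 2 and (G) give
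$$\mathbb E_n^+\|Y\|_\infty\le\mathbb E\|W\|_\infty\le h_X\,\mathbb E\|\nabla W\|_\infty\le Ch_X\to0.$$
The event thus eventually has probability at least $1/2$. Eqns. 4 and 5 yield $\langle\chi^2e,\beta\rangle\le\log2$. By Eqn. 10 and essential locality,
$$\|\chi e\|^2=\langle\chi^2e,\beta\rangle+\langle\chi^2e,e-\beta\rangle+\langle(M_\chi^*-M_\chi)\chi e,e\rangle\le\log2+o(n).$$

Applying Eqn. 2 to $\chi e$ and to $e$ gives
$$\int_{\{f>0\}}|e|\,\mathrm d\pi\le\big(o(1)+C\pi\{0<f<2\delta\}^{1/4}\big)\,n^{-\nu/d}.$$
Let $n\to\infty$ and then $\delta\to0$. Since $s\|f_n-f\|_\infty=o(n^{-\nu/d})$, the first claim follows.

The upper bound in the second claim follows from Eqns. 2 and 10. For the lower bound, the Lebesgue density theorem provides a cube $B$ with $\operatorname{vol}(B\setminus Z)\le2^{-d-3}\operatorname{vol}(B)$. By Eqns. 7 and 10, we have $b\ge cn^{-\nu/d}$ on a subset of $B\cap Z$ of volume at least $2^{-d-3}\operatorname{vol}(B)$. On the rest of $Z$ we have $b\ge0$. ∎

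*Proof of Thm. 2.* Take $s=1$ in Lemma 6. This proves (a). For (b), apply Eqn. 3 with $t$ a small multiple of $n^{-\nu/d}$. By Eqn. 2, $t^2/V_n\ge cn$. ∎

*Proof of Prop. 2.* Choose smooth functions $\varphi_i\ge0$, compactly supported in $(0,1)^d$, whose positivity sets cover $(0,1)^d$. We choose $a_i>0$ and $n_i$ inductively, and put $f^{(j)}=\sum_{i\le j}a_i\varphi_i$.

Thm. 2(b) applies to $f^{(j)}$ with $r_n=n^{-\alpha/d-1}$. Since $\epsilon_n\to0$, there is an $n_j>n_{j-1}$ such that the required inequality holds at $n=n_j$ for every admissible integrand within distance $r_{n_j}$ of $f^{(j)}$. Next choose $a_{j+1}$ so small that
$$\|a_{j+1}\varphi_{j+1}\|+\|a_{j+1}\varphi_{j+1}\|_{C^j}\le2^{-j}r_{n_j}.$$
Then $f=\sum_ia_i\varphi_i$ is smooth, is positive on $(0,1)^d$, and satisfies $\|f-f^{(j)}\|\le r_{n_j}$ for every $j$. ∎

*Proof of Thm. 3.* Lemma 1 and Eqn. 6 use only that $\mathcal H$ contains the smooth functions and that the prior has continuous paths. They therefore hold for $\mathcal S_\alpha$. By Jensen's inequality,
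$$e^{\|\beta\|^2}\le\mathbb E_n^+e^{W_\beta}\le\frac{e^{\|\beta\|^2/2}}{\mathbb P_n\{g\ge0\}}.$$
If $f\ge\tau_n$, the Cameron–Martin formula, symmetry and (G) give
$$\mathbb P_n\{g\ge0\}\ge\mathbb P\{\|W-(f-m_n)\|_\infty\le\tau_n\}\ge e^{-\|f\|^2/2}\,\mathbb P\{\|g_0\|_\infty\le\tau_n\},$$
where $g_0\sim\mathcal N(0,k)$.

For every $\eta>0$, the unit ball of $\mathcal S_\alpha$ has metric entropy $O(t^{-1/\alpha-\eta})$ at radius $t$ in the uniform norm (Dũng et al., 2018, Chap. 6). Metric entropy $O(t^{-a})$, with $a<2$, implies $-\log\mathbb P\{\|g_0\|_\infty\le t\}=O(t^{-2a/(2-a)})$ (Li and Linde, 1999, Thm. 1.2). The latter exponent can thus be taken arbitrarily close to $1/(\alpha-1/2)$. Since $\alpha-1/2>1$, we obtain, for $\|f\|\le1$,
$$\|\beta\|^2\le-2\log\mathbb P_n\{g\ge0\}\le C_\epsilon n^{1+\epsilon}.$$
The upper bound follows from $|\Pi[b-f]|\le V_n^{1/2}(\|\beta\|+1)$ and $V_n^{1/2}=O(n^{-\alpha+\epsilon/2})$.

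For the lower bound, cut $\mathcal X$ into $2n$ equal slabs along the first coordinate. Repeat the proof of Eqn. 7 with bumps that depend on this coordinate only, for which $\kappa=Cn^{\alpha-1/2}$. This gives $\Pi[b]\ge c_\epsilon n^{-\alpha+1/2-\epsilon/2}$, which exceeds $2\tau_n$ for large $n$. ∎

*Proof of Thm. 4.* The prior probability of $\{g\ge0\}$ does not depend on $\lambda$. Hence $s=\lambda^{-1/2}$ has posterior density proportional to $e^{U(s)}$, where
$$U(s)=(n-1)\log s-\tfrac12s^2\|m_n\|^2+\log\mathbb P\{sm_n+W\ge0\}$$
and $m_n$ interpolates $f_n$. Given $s$, the process $sg$ has the law $\mathbb P_n^+$ for the integrand $sf_n$. Let $b,\beta,\varrho$ refer to this law.

The function $U$ is concave by (G). Taking $\psi=(s-s')m_n$ in the first inequality of Eqn. 5 shows that $\int m_n\,\mathrm d\varrho$ is a supergradient of its last term. For almost every $s$, therefore,
$$sU'(s)=n-1-s^2\|m_n\|^2+s\int m_n\,\mathrm d\varrho.$$
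By Eqns. 4 and 8, for all $s>0$,
$$s\int m_n\,\mathrm d\varrho=\int b\,\mathrm d\varrho-\|\beta\|^2\le C(n+\sqrt n\|\beta\|)-\|\beta\|^2\le Cn.$$
By Eqn. 4, Lemma 4(i) and $f_n\ge0$,
$$s\int m_n\,\mathrm d\varrho\ge-s\langle f_n-m_n,\beta\rangle\ge-s\eta_n(s\eta_n+C\sqrt n).$$

Here $\eta_n\to0$ and $\|m_n\|\to\|f\|>0$. Put $s_1=\sqrt n/(2\|f\|)$ and $s_2=K\sqrt n/2$, with $K$ large. For large $n$, we have $sU'(s)\ge n/2$ when $s\le s_1$, and $sU'(s)\le-n$ when $s\ge s_2$. Comparing the density at $s$ and $2s$ gives
$$\bar{\mathbb P}_n^+\{s<s_1/2\}\le2^{-n/2},\qquad\bar{\mathbb P}_n^+\{s>2s_2\}\le2^{1-n}.$$

For every remaining $s$, Lemma 6 and Eqn. 3 place $s(\Pi[g]-\Pi[f])$ between $cn^{-\nu/d}$ and $Cn^{-\nu/d}$, with conditional probability at least $1-e^{-cn}$. Dividing by $s\asymp\sqrt n$ completes the proof. ∎

*Proof of Prop. 3.* Let $z$ be the state. For $j\ge1$, let $\bar v_j$ be the average of $v$ over the annulus $2^{-j-1}<|x-z|<2^{-j}$, and put $a_j(v)=2^{j\nu}(\bar v_j-v(z))$.

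Extend $v$ to $\mathbb R^d$, and let $t_i$ be the $H^\alpha$ norm of its $i$th dyadic frequency block. By symmetry, the average of $e^{\mathrm i\xi\cdot(x-z)}-1$ over the annulus is $O(\min\{1,4^{-j}|\xi|^2\})$. Hence
$$|a_j(v)|\le C\sum_{i\ge0}2^{(j-i)\nu}\min\{1,4^{i-j}\}\,t_i.$$
Since $0<\nu<2$, Young's inequality gives $\sum_ja_j(v)^2\le C\|v\|_{\mathcal H_\alpha}^2$. In particular, $\Gamma v=\sum_ja_j(v)/j$ is a bounded functional. Starting from the standard Sobolev inner product for Lebesgue measure, define
$$\langle u,v\rangle=\langle u,v\rangle_{\mathcal H_\alpha}-\epsilon\big(\Pi[u]\,\Gamma v+\Pi[v]\,\Gamma u\big).$$
For a small fixed $\epsilon>0$, this inner product is equivalent to the standard one.

Take $f\equiv\tau$, and put $J=\lfloor\nu^{-1}\log_2(1/\tau)\rfloor$ and $u_j=2^{j\nu}\bar b_j\ge0$. Lemma 4(ii) gives $\|b\|\le C\sqrt J$, so $\sum_{j>J}|a_j(b)|/j\le C$ by Cauchy–Schwarz. Also $b(z)=\tau$ and $\sum_{j\le J}2^{j\nu}\tau\le C$. Therefore
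$$\Gamma b\ge\sum_{j\le J}u_j/j-C. \tag{11}$$

Let $\varphi_j(x)=2^{-j\nu}\varphi(2^j(x-z))$, where $\varphi\ge0$ is a non-zero smooth function supported in $1/2<|x|<1$. Then $\varphi_j\in\mathcal H^0$ and $\|\varphi_j\|\le C$. Integration by parts and $b\ge0$ give $\langle\varphi_j,b\rangle_{\mathcal H_\alpha}\le Cu_j$. Thus
$$0\le\langle\varphi_j,\beta\rangle=\langle\varphi_j,b\rangle\le Cu_j+C\Pi[b]-\epsilon\Pi[\varphi_j]\,\Gamma b.$$
Since $u_1\le C\Pi[b]$, the case $j=1$ shows that $\Gamma b\le C\Pi[b]$.

For general $j$, Eqn. 11 gives $\Gamma b\ge-C$, so $\langle\varphi_j,\beta\rangle\le C(1+u_j+\Pi[b])$. Averaging Eqn. 6 over the $j$th annulus yields $u_j(1+u_j+\Pi[b])\ge c$, and hence $u_j\ge c/(1+\Pi[b])$. Substituting in Eqn. 11 and using $\Gamma b\le C\Pi[b]$, we obtain
$$(1+\Pi[b])^2\ge c\log J.$$
The right side tends to infinity as $\tau\downarrow0$. ∎
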